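\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[margin=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{When Does a State-dependent Confidence Set\\ Make the Investor More Conservative?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper compares two investors who learn the drift of one risky asset from the same Gaussian prior. One is Bayesian. The other guards against the worst drift in a posterior confidence interval, as in Guan, Jia and Liang (2024). Both have CARA utility, or both have CRRA utility with relative risk aversion $R>1$. We ask whether the robust investor always bets less in the direction of the estimated excess return. For the usual symmetric interval, this holds if and only if the interval shrinks by a factor of at most $1+\sqrt{R/(R-1)}$ before the horizon. The factor is $2$ for CARA utility and does not depend on the confidence level. Beyond the threshold, she holds more than the Bayesian investor at all sufficiently large estimates. As the horizon grows, the Bayesian exposure tends to zero while hers has a nonzero limit. We then show that no other choice of intervals removes this effect. Fix any adapted rule of intervals, possibly asymmetric and path-dependent, with locally bounded length and posterior probability at least $\alpha>1/2$. At every sufficiently long horizon, the robust exposure exceeds any prescribed multiple of the Bayesian one with positive probability. The restrictions $\alpha>1/2$ and $R>1$ are both sharp.
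\vskip 10pt\noindent
\textbf{Keywords:} Robust portfolio selection; Bayesian learning; State-dependent confidence set; Hedging demand; Comparative statics of ambiguity.
\end{abstract}

\section{Introduction}

A standard prediction of maxmin portfolio theory is that ambiguity reduces risk taking. In one period, \citet{DW92} obtain a range of prices at which the investor stays out of the market. In continuous time with a constant set of drifts, \citet{LR14} show that her position decreases as the set grows.

\citet{GJL24} add learning to this setting. Their investor has a Gaussian posterior for the drift, with mean $Y(t)$ and variance $\gamma(t)$. She considers every drift process that stays in
\begin{equation}\label{Lambda}
\Lambda_{t,Y(t)}=\big[Y(t)-a\sqrt{\gamma(t)},\ Y(t)+a\sqrt{\gamma(t)}\big].
\end{equation}
They solve the problem for CARA utility and conclude that ambiguity again makes the strategy more conservative. The conclusion rests on the shift of the myopic demand toward zero and on computations with a horizon of six months. However, the confidence set also changes the hedging demand, and the sign of the total effect is not determined there. We ask when the total effect is conservative, and whether some other confidence set would make it so at all horizons.

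Several earlier papers bear on this question. \citet{ES07} show that learning under multiple priors creates a hedging demand that depends on the horizon. \citet{Miao09} and \citet{Liu11} study hedging demands with a band of constant width around a filtered drift. \citet{LLM26} solve the CARA problem for more general sets around the Bayesian estimator. That ambiguity aversion can raise demand at all was shown by \citet{Gollier11}, in a static model of smooth ambiguity. Two recent papers compare positions under Gaussian learning, and their theorems go in the conservative direction. \citet{Au26} proves that an entropy penalty reduces the position of an investor with quadratic loss at every horizon, and notes that this can fail for other priors. \citet{GGX26} prove that smooth ambiguity aversion reduces the equilibrium CRRA position whenever the Bayesian problem is well posed, and find reversals numerically when it is not. We know of no earlier threshold or impossibility theorem for confidence sets.

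We call the robust investor conservative if her position, counted positively in the direction of $Y(t)-r$, is at most the Bayesian one. Here $r$ is the interest rate. We prove three results for CARA utility and for CRRA utility with relative risk aversion $R>1$.

First, under \eqref{Lambda} with $a>0$ and horizon $T$, she is conservative at time $t$ for every estimate if and only if
\begin{equation}\label{threshold}
\sqrt{\frac{\gamma(t)}{\gamma(T)}}\le 1+\sqrt{\frac{R}{R-1}},
\end{equation}
where $R=\infty$ for CARA utility. Otherwise the two demand curves cross exactly once on each side of $r$. This follows from an exact criterion for symmetric intervals of any smooth deterministic width (Theorem \ref{thm:threshold} and Corollary \ref{cor:threshold}).

Second, under \eqref{Lambda} the robust exposure has a nonzero limit as $T\to\infty$, although the Bayesian exposure vanishes (Theorem \ref{thm:long}). For large estimates the limit approaches a value proportional to the confidence radius.

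Third, the reversal occurs for every fixed rule of adapted intervals with locally bounded length and posterior probability at least $\alpha>1/2$ (Theorem \ref{thm:impossible}). Conservative rules do exist at level $1/2$, and at every level for logarithmic utility (Proposition \ref{prop:sharp}).

The mechanism is as follows. When $Y(t)>r$, a good return today signals good opportunities later. An investor with $R>1$ hedges against this, and at long horizons the Bayesian hedge cancels nearly all of the myopic demand. Ambiguity lowers the myopic demand by one confidence radius. It also makes all future opportunities less valuable, so less hedging is needed. Under \eqref{Lambda} the hedge shrinks by up to two confidence radii.

Section \ref{sec:problem} describes the model. Sections \ref{sec:hjbi} and \ref{sec:optimal} construct the optimal strategies and give the estimates that we need. Section \ref{sec:main} proves the three results, Section \ref{sec:num} gives numerical values, and Section \ref{sec:concl} concludes.

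\section{Problem formulation}\label{sec:problem}

\subsection{Financial market}

The stock satisfies $\dd S/S=\mu\,\dd t+\sigma\,\dd W$. Under $\PP$ the drift $\mu\sim\mathcal N(y_0,\sigma_0^2)$ is independent of $W$, with $\sigma,\sigma_0>0$. Only prices are observed. The posterior of $\mu$ is $\mathcal N(Y(t),\gamma(t))$, where $\gamma(t)=(\sigma_0^{-2}+t\sigma^{-2})^{-1}$.

We use the effective length of the data as the clock. Put
\[
n_0=\frac{\sigma^2}{\sigma_0^2},\qquad n=n_0+t=\frac{\sigma^2}{\gamma(t)},\qquad N=n_0+T,
\]
\[
m_n=\frac{Y(t)-r}{\sigma},\qquad B_n=n\,m_n,\qquad Z_n=\frac{B_n}{\sqrt n}=\frac{Y(t)-r}{\sqrt{\gamma(t)}}.
\]
The posterior of the Sharpe ratio is then $\mathcal N(m_n,1/n)$. The filter equation reads $\sigma\,\dd B=\dd S/S-r\,\dd t$. Hence $B-B_{n_0}$ is a Brownian motion under the risk-neutral measure $\Q^0$, and it generates the observation filtration $\{\mathcal F_n\}$. All processes below are progressively measurable for this filtration, and ``a.e.'' refers to $\dd n\otimes\dd\PP$.

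If $|u_n|\le C(1+|B_n|)$ on $[n_0,N]$, then
\[
L^u_n=\exp\Big\{\int_{n_0}^n u\,\dd B-\frac12\int_{n_0}^n u^2\,\dd s\Big\}
\]
is a $\Q^0$-martingale by Bene\v{s}' criterion \citep[Corollary 3.5.16]{KS91}. Under $\dd\Q^u=L^u_N\,\dd\Q^0$, the process $B$ has drift $u$, and $\sup_{n\le N}|B_n|$ has all moments by Gronwall's lemma. We write $\E^u$ for expectation under $\Q^u$ and $\E^u_n$ for conditional expectation given $\mathcal F_n$. On $\mathcal F_N$ we have $\PP=\Q^m$, and It\^o's formula gives
\begin{equation}\label{Lm}
L^m_N=\sqrt{n_0/N}\,\exp\{(Z_N^2-Z_{n_0}^2)/2\}.
\end{equation}

\subsection{State-dependent confidence sets}

We state confidence sets in terms of the Sharpe ratio. Let $\Phi$ and $\phi$ be the standard normal distribution function and density.

\begin{definition}
A \emph{confidence rule} is an interval-valued process $\Gamma_n=[\underline u_n,\overline u_n]$, $n\ge n_0$, such that $\underline u-m$ and $\overline u-m$ are bounded by a constant on each bounded time interval. It has \emph{level at least $\alpha$} if, a.e.,
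\[
\Phi\big(\sqrt n(\overline u_n-m_n)\big)-\Phi\big(\sqrt n(\underline u_n-m_n)\big)\ge\alpha .
\]
It is \emph{centered} if $\Gamma_n=[m_n-w(n),m_n+w(n)]$ for a smooth deterministic function $w>0$.
\end{definition}

A rule does not depend on the horizon. The set \eqref{Lambda} is the centered rule with $w(n)=a/\sqrt n$. We denote by $\mathcal M$ the set of processes $u$ on $[n_0,N]$ with $u\in\Gamma$ a.e.

\subsection{Robust portfolio selection}

We index utilities by $q\in[0,1]$. For $q=0$, let $U(x)=-\ee^{-kx}/k$. For $q>0$, let $U$ be the CRRA utility with $U'(x)=x^{-R}$ and $R=1/q$. Let $\pi(t)$ be the amount in the stock and $X^\pi(t)$ the wealth, which must stay positive if $q>0$. We measure the position by the \emph{exposure}
\[
p_n=k\sigma\ee^{r(T-t)}\pi(t)\quad(q=0),\qquad p_n=R\sigma\,\frac{\pi(t)}{X^\pi(t)}\quad(q>0).
\]
Comparing exposures thus means comparing amounts for CARA utility and fractions of wealth for CRRA utility.

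Put $X_n=\ee^{r(T-t)}X^\pi(t)$ and $J_n=-\log U'(X_n)$. In all cases,
\begin{equation}\label{J}
\dd J=p\,\dd B-\tfrac q2p^2\,\dd n .
\end{equation}
For $q<1$, $U(X)$ is a positive multiple of $-\ee^{-(1-q)J}$. For $q=1$, $U(X)=J$.

An exposure is \emph{admissible} if $\int_{n_0}^Np^2\,\dd n<\infty$ a.s.\ and $X$ is a $\Q^0$-supermartingale. The last condition is automatic for $q>0$. The robust problem is
\begin{equation}\label{problem}
\sup_{p\text{ admissible}}\ \inf_{u\in\mathcal M}\ \E^u[U(X_N)].
\end{equation}
The rule $\Gamma_n=\{m_n\}$ gives the Bayesian problem. Its solution is known \citep[see][]{BGP19}:
\begin{equation}\label{bayes}
p^0_n=\frac{B_n}{M(n)},\qquad M(n)=(1-q)N+qn .
\end{equation}

\begin{definition}
A rule is \emph{conservative at horizon $N$} if the optimal exposure in \eqref{problem} satisfies $(p_n-p^0_n)\sgn(Z_n)\le0$ a.e.\ on $[n_0,N]$.
\end{definition}

This is weaker than $|p|\le|p^0|$. Where it fails, the two investors trade in the same direction and the robust investor has the larger exposure.

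\section{HJBI equation and gradient estimates}\label{sec:hjbi}

In this section the rule is centered and $q\in[0,1]$. We look for a value function obtained by replacing $J$ with $J+\Psi(n,B)$ in the utility. By \eqref{J}, the Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation becomes
\[
\Psi_n+\tfrac12\Psi_{bb}+\sup_p\inf_{|u-b/n|\le w(n)}\Big\{(p+\Psi_b)u-\tfrac q2p^2-\tfrac{1-q}2(p+\Psi_b)^2\Big\}=0,
\]
with $\Psi(N,\cdot)=0$. Subscripts on deterministic functions denote derivatives. Write $G=\Psi_b$ and
\begin{equation}\label{defs}
\xi=\frac bn+qG,\qquad c=\max\{-w,\min\{\xi,w\}\},\qquad \hat\theta=\xi-c,\qquad \hat p=\hat\theta-G .
\end{equation}
The supremum is attained at $\hat p$, and the equation reduces to
\begin{equation}\label{Psi}
\Psi_n+\tfrac12\Psi_{bb}+\tfrac12\hat\theta^2-\tfrac q2G^2=0,\qquad \Psi(N,\cdot)=0 .
\end{equation}
For $q=0$ and $w=a/\sqrt n$, this is the equation of \citet{GJL24} for their function $f=-\Psi$. Differentiating in $b$ gives
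\begin{equation}\label{G}
G_n+\tfrac12G_{bb}+q\hat p\,G_b+\hat\theta/n=0,\qquad G(N,\cdot)=0 .
\end{equation}
Conversely, if $G\in C^{1,2}$ is odd in $b$ and solves \eqref{G}, then
\begin{equation}\label{integrate}
\Psi(n,b)=\int_0^bG(n,b')\,\dd b'+\frac12\int_n^NG_b(s,0)\,\dd s
\end{equation}
solves \eqref{Psi}.

Define
\[
K(n)=\frac{N-n}{nM(n)},\qquad I(n)=\int_n^N\frac{w(s)}s\,\dd s,\qquad g=Kb-G .
\]
When $w=0$, the function $Kb$ solves \eqref{G}, so $g$ measures the effect of ambiguity. We have the identities
\[
\frac1n-(1-q)K=\frac1M,\qquad \frac1n+qK=\frac N{nM},\qquad K'=-\frac N{n^2M}-\frac{qK}M .
\]
They show that
\begin{equation}\label{pdiff}
\hat p=\frac bM+(1-q)g-c,
\end{equation}
and that \eqref{G} is equivalent to
\begin{equation}\label{g}
\mathcal L(Mg)+\frac Nn\,c=0,\qquad g(N,\cdot)=0,\qquad\text{where }\mathcal L=\partial_n+\tfrac12\partial_{bb}+q\hat p\,\partial_b .
\end{equation}

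\begin{theorem}\label{thm:pde}
Equation \eqref{G} has a solution $G\in C^{1,2}([n_0,N]\times\R)$, odd in $b$, with the following properties.
\begin{itemize}
\item[(i)] $0\le g_b\le K$.
\item[(ii)] For $n<n'\le N$ and $b\ge0$,
\[
\varpi(b)\,\frac N{M(n)}\int_n^{n'}\frac{w(s)}s\,\dd s\ \le\ g(n,b)\ \le\ \frac{N I(n)}{M(n)} .
\]
Here $\varpi(b)\to1$ as $b\to\infty$, and $\varpi$ depends on $n,n',w$ but not on $N$.
\item[(iii)] For $n<N$, the function $g(n,\cdot)$ is strictly increasing.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Existence and (i).} Put $H(n,x)=Mg(n,Mx)$. Then $\xi=Nx/n-qH/M$, and \eqref{g} becomes
\begin{equation}\label{H}
H_n+\frac{H_{xx}}{2M^2}+A\,H_x+\frac Nn\,c=0,\qquad A=\frac qM\Big(\frac{(1-q)H}M-c\Big),\qquad H(N,\cdot)=0 .
\end{equation}
Replace $c$ by $w\chi_\varepsilon(\xi/w)$, where $\chi_\varepsilon$ is an odd mollification of $\max\{-1,\min\{\cdot,1\}\}$. Thus $|\chi_\varepsilon|\le1$, $0\le\chi_\varepsilon'\le1$, and $\chi_\varepsilon'$ has compact support. In the coefficients, also replace $H$ by a smooth odd truncation that equals $H$ when $|H|\le NI(n_0)$.

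The coefficients are now smooth and bounded in $(n,x,H)$, with bounded derivatives. A uniformly parabolic problem of this kind has a unique smooth solution that is bounded together with its derivatives \citep[Theorems V.8.1 and IV.5.1]{LSU68}. The solution is odd by uniqueness. The maximum principle gives $|H|\le NI(n)$, so the truncation is inactive.

The derivative $h=H_x$ vanishes at $n=N$ and solves
\[
h_n+\frac{h_{xx}}{2M^2}+A\,h_x+\frac{q(1-q)}{M^2}h^2+\chi_\varepsilon'(\xi/w)\Big(\frac Nn-\frac{qh}M\Big)^2=0 .
\]
The last two terms are nonnegative, so $h\ge0$. The function $\bar h=KM^2=(N/n-1)M$ satisfies $\bar h(N)=0$ and
\[
-\bar h'=(1-q)\frac{N^2}{n^2}+q=\frac{q(1-q)}{M^2}\bar h^2+\Big(\frac Nn-\frac{q\bar h}M\Big)^2 .
\]
Since $\chi'_\varepsilon\le1$, comparison gives $h\le\bar h$.

It follows that $H_n+H_{xx}/(2M^2)$ is bounded uniformly in $\varepsilon$. Heat kernel estimates then bound $H$ and $H_x$ uniformly in a parabolic H\"older norm. The same bound holds for the last two terms of \eqref{H}, because $\chi_\varepsilon$ is $1$-Lipschitz. By the Schauder estimate, a subsequence converges locally in $C^{1,2}$ as $\varepsilon\to0$. The limit solves \eqref{H} and satisfies (i) and the upper bound in (ii).

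\emph{The lower bound in (ii).} By (i), $\hat p$ is Lipschitz in $b$. For $b\ge0$ we also have $g\ge0$ and $G\ge0$. Hence
\begin{equation}\label{signs}
\xi\ge b/n,\qquad c\ge0,\qquad \hat\theta\ge0,\qquad \hat p\ge-w\qquad(b\ge0).
\end{equation}
Let $\bar W$ be a Brownian motion with $\bar W_n=0$, and solve
\begin{equation}\label{beta}
\dd\beta_s=q\hat p(s,\beta_s)\,\dd s+\dd\bar W_s,\qquad\beta_n=b .
\end{equation}
Let $\tau$ be the first zero of $\beta$. By \eqref{g} and oddness,
\[
M(n)g(n,b)=\E\int_n^{\tau\wedge N}\frac Ns\,c(s,\beta_s)\,\dd s .
\]
Let $\varpi(b)$ be the probability that $b-\int_n^{n'}w+\bar W_s\ge s\,w(s)$ for all $s\in[n,n']$. On this event, \eqref{signs} gives $\tau>n'$ and $c(s,\beta_s)=w(s)$ on $[n,n']$. This proves (ii).

\emph{Proof of (iii).} Fix $d>0$ and write $\delta F(n,b)=F(n,b+d)-F(n,b)$. By (i) and \eqref{pdiff}, $\delta c\ge0$ and $\delta\hat p\ge-\delta c$. Therefore
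\[
-\mathcal L(M\delta g)=qM\,\delta\hat p\;g_b(n,b+d)+\frac Nn\,\delta c\ \ge\ \Big(\frac Nn-qMK\Big)\delta c\ \ge\ \delta c .
\]
Hence $M(n)\,\delta g(n,b)\ge\E\int_n^N\delta c(s,\beta_s)\,\dd s$. We have $\delta c>0$ on $(-d,0)$, and $\beta$ visits this interval before $N$ with positive probability. So $\delta g(n,b)>0$.
\end{proof}

\section{Optimal solution}\label{sec:optimal}

The verification theorem of \citet{GJL24} has hypotheses that force $T<n_0$, and we need all horizons. This section uses the standard duality method of robust utility maximization \citep{Quenez04,SW05}. We include the proofs because Section \ref{sec:main} needs the optimality conditions in a particular form.

\subsection{Verification theorem}

\begin{theorem}\label{thm:verify}
Let $q\in[0,1]$ and let $\Gamma$ be a confidence rule. Suppose that processes $(\psi,p,\theta,u)$, with $\int_{n_0}^N(p^2+\theta^2)\,\dd n<\infty$ a.s., satisfy the following conditions.
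\begin{itemize}
\item[(S1)] $u=(1-q)\theta+qp\in\Gamma$, with $u=\underline u$ on $\{\theta>0\}$ and $u=\overline u$ on $\{\theta<0\}$.
\item[(S2)] $\dd\psi=(\theta-p)\big(\dd B-\frac12u\,\dd n\big)-\frac12p\,\theta\,\dd n$ and $\psi_N=0$.
\item[(S3)] The wealth $X$ generated by $p$ is a $\Q^0$-martingale. If $q=1$, also $|\theta|\le C(1+|B|)$.
\end{itemize}
Then $(p,u)$ is a saddle point of \eqref{problem}, and $p$ is the unique optimal exposure.
\end{theorem}

\begin{proof}
Put $\dd\widetilde W=\dd B-\frac12u\,\dd n$. By \eqref{J} and (S1),
\begin{equation}\label{half}
\dd\log L^u=u\,\dd\widetilde W,\qquad \dd J=p\,\dd\widetilde W+\tfrac{1-q}2\,p\,\theta\,\dd n .
\end{equation}
Together with (S2), this shows that $J+(1-q)\psi-\log L^u$ is constant and that
\[
\dd(J+\psi)=\theta(\dd B-u\,\dd n)+\tfrac{1-q}2\theta^2\,\dd n .
\]
In particular $U'(X_N)=y/L^u_N$ for a constant $y>0$.

Let $v\in\mathcal M$. By (S1), $\theta(v-u)\ge0$. If $q<1$, the positive process $V=\ee^{-(1-q)(J+\psi)}$ satisfies $\dd V=-(1-q)\theta V(\dd B-u\,\dd n)$, so it is a $\Q^v$-supermartingale. It is a $\Q^u$-martingale, since $L^uV$ is a multiple of $\ee^{qJ}$, which equals $1$ or $X$. If $q=1$, then $J+\psi$ is a $\Q^v$-submartingale and a $\Q^u$-martingale. In both cases $\E^v[U(X_N)]\ge\E^u[U(X_N)]$, and the right side is finite.

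For any admissible wealth $X'$, concavity gives
\[
\E^u[U(X'_N)]\le\E^u[U(X_N)]+y\,\E^0[X'_N-X_N]\le\E^u[U(X_N)] .
\]
Equality forces $X'_N=X_N$. The supermartingale $X'$ then has constant mean, so $X'=X$.
\end{proof}

With $G=\theta-p$, condition (S1) gives $u=\theta-qG$. The equation in (S2) can then be written as
\begin{equation}\label{S2b}
\dd\psi=G\,\dd B-\tfrac12(\theta^2-qG^2)\,\dd n .
\end{equation}

\subsection{Case of centered rules}

\begin{corollary}\label{cor:centered}
For a centered rule, $q\in[0,1]$ and any horizon, the unique optimal exposure is $p_n=\hat p(n,B_n)$.
\end{corollary}

\begin{proof}
Evaluate $\Psi$ from \eqref{integrate}, $\hat p$ and $\hat\theta$ at $(n,B_n)$. Then $u=\theta-qG=m-c$, which satisfies (S1) by \eqref{defs}. It\^o's formula and \eqref{Psi} give \eqref{S2b}. Finally, $\hat p$ and $\hat\theta$ have linear growth, which gives (S3).
\end{proof}

The same argument with $w=0$ and $G=Kb$ recovers \eqref{bayes}.

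\subsection{Case of general rules}

Let $u^\circ_n$ be the point of $\Gamma_n$ nearest to $0$. For $n>n_0$, the variable $m_n$ has full support and $\Gamma_n-m_n$ is bounded. Hence $u^\circ_n\ne0$ with positive probability.

\begin{proposition}\label{prop:general}
Let $q\in[0,1)$ and let $\Gamma$ be any confidence rule. For each $N>n_0$ there are processes $(\psi^N,p,\theta,u)$ satisfying (S1)--(S3). Moreover,
\[
0\le\psi^N_n\le C_N(1+B_n^2),\qquad \psi^N_{n_0}>0,\qquad \psi^{N'}_n\le\psi^N_n\quad\text{for }n\le N'\le N .
\]
\end{proposition}

\begin{proof}
For $q=0$, take $u=\theta=u^\circ$ and $\psi^N_n=\frac12\E^0_n\int_n^N(u^\circ)^2\,\dd s$. Martingale representation gives \eqref{S2b} with a square-integrable $G$. Put $p=\theta-G$. All the claims follow.

Now let $0<q<1$. The densities $D^v=L^v_N/L^m_N$, $v\in\mathcal M$, have uniformly bounded $\PP$-moments of each positive and negative order, since $v-m$ is bounded. They are the terminal values of the $\PP$-martingales $\dd D=\zeta(\dd B-m\,\dd n)$ with
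\[
D_{n_0}=1,\qquad(\underline u-m)D\le\zeta\le(\overline u-m)D .
\]
They therefore form a bounded, closed and convex subset of $L^2(\PP)$; compare \citet{CE02}. By \eqref{Lm}, $L^m_N$ is bounded away from zero. So
\[
\E^0[(L^v_N)^q]=\E^{\PP}\big[(D^v)^q(L^m_N)^{q-1}\big]
\]
is concave and continuous in $D^v$, and it has a maximizer $u\in\mathcal M$.

Write $L=L^u$. Differentiating along segments, with monotone convergence, gives
\begin{equation}\label{foc}
\E^v[L_N^{q-1}]\le\E^u[L_N^{q-1}],\qquad v\in\mathcal M .
\end{equation}
Let $V_n=\E^u_n[L_N^{q-1}]$, and define $\theta$ by $\dd V=-(1-q)\theta V(\dd B-u\,\dd n)$. By the moment bounds and Doob's inequality, $\sup_nV_n$ is integrable under each $\Q^v$. Choose $v=\underline u$ on $\{\theta>0\}$, $v=\overline u$ on $\{\theta<0\}$, and $v=u$ elsewhere. Under $\Q^v$ the drift of $V$ is $(1-q)V|\theta|\,|v-u|$. By \eqref{foc} it vanishes a.e. Thus (S1) holds with $p=(u-(1-q)\theta)/q$.

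The $\Q^0$-martingale $LV$ satisfies $\dd(LV)=qp\,LV\,\dd B$. It is therefore a multiple of $X$, which gives (S3). Define $\psi^N$ by
\[
\ee^{-q(1-q)\psi^N_n}=L_n^{1-q}V_n=\E^0_n[(L_N/L_n)^q].
\]
Then $J+(1-q)\psi^N-\log L$ is constant, so \eqref{half} gives (S2).

Jensen's inequality gives $\psi^N\ge0$. It is strict at $n_0$, because $|u|\ge|u^\circ|$ and so $L_N$ is not constant. We may switch from $u$ to any $v\in\mathcal M$ at time $n$ on any event in $\mathcal F_n$. Maximality of $u$ therefore implies
\begin{equation}\label{paste}
\ee^{-q(1-q)\psi^N_n}\ge\E^0_n[(L^v_N/L^v_n)^q].
\end{equation}
With $v=u^\circ$, Jensen's inequality gives $(1-q)\psi^N_n\le\frac12\E^0_n\int_n^N(u^\circ)^2\,\dd s$, which yields the upper bound. Finally, $L^q$ is a $\Q^0$-supermartingale. Applying \eqref{paste} at horizon $N'$ to the restriction of $u$ gives the monotonicity.
\end{proof}

\section{Comparison with the Bayesian investor}\label{sec:main}

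\subsection{The exact threshold}

Let $\hat p^0(n,b)=b/M(n)$. Both $\hat p$ and $\hat p^0$ are odd in $b$, so we consider $b>0$.

\begin{theorem}\label{thm:threshold}
Let the rule be centered, let $q\in[0,1]$ and $n<N$, and put
\[
\Delta=\frac{(1-q)N}{(1-q)N+qn}\int_n^N\frac{w(s)}s\,\dd s-w(n).
\]
Then $\hat p(n,b)-\hat p^0(n,b)\to\Delta$ as $b\to\infty$. Moreover:
\begin{itemize}
\item[(i)] If $\Delta\le0$, then $\hat p(n,b)<\hat p^0(n,b)$ for all $b>0$.
\item[(ii)] If $\Delta>0$, there is $b^*>0$ such that $\hat p(n,b)<\hat p^0(n,b)$ for $0<b<b^*$ and $\hat p(n,b)>\hat p^0(n,b)$ for $b>b^*$.
\end{itemize}
\end{theorem}

\begin{proof}
By Theorem \ref{thm:pde}(i), $\xi(n,\cdot)$ increases strictly from $0$ to $\infty$ on $[0,\infty)$. Let $b_1$ solve $\xi(n,b_1)=w(n)$. On $(0,b_1]$ we have $\hat\theta=0$, so $\hat p=-G\le0<\hat p^0$. On $[b_1,\infty)$, formula \eqref{pdiff} gives
\[
\hat p-\hat p^0=(1-q)g-w(n).
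\]
For $q=1$ this equals $\Delta=-w(n)<0$. For $q<1$ it is continuous and negative at $b_1$. By Theorem \ref{thm:pde}(iii) it is strictly increasing, and by part (ii) with $n'=N$ its limit is $\Delta$. Both assertions follow.
\end{proof}

\begin{corollary}\label{cor:threshold}
Consider the confidence set \eqref{Lambda} with $a>0$. Let $t<T$ and $\rho=\sqrt{\gamma(t)/\gamma(T)}$. Then
\begin{equation}\label{Delta}
\Delta=\frac a{\sqrt n}\cdot\frac{(1-q)(\rho-1)^2-1}{(1-q)\rho^2+q}.
\end{equation}
For CARA utility, and for CRRA utility with $R>1$, the robust position is below the Bayesian one for every $Y(t)>r$ if and only if \eqref{threshold} holds. For logarithmic utility this is true at every horizon.
\end{corollary}

\begin{proof}
Here $N=\rho^2n$ and $I(n)=2a(1-1/\rho)/\sqrt n$. Substitute these in Theorem \ref{thm:threshold}.
\end{proof}

\begin{remark}\label{rem}
(a) Formula \eqref{Delta} is linear in $a$. Beyond the threshold, the higher of two confidence levels therefore gives the larger position at all sufficiently large estimates.

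(b) For $b>0$ we have $\hat p\ge-G\ge-Kb=-(N/n-1)\hat p^0$. Under \eqref{Lambda}, it follows that $|\hat p|\le|\hat p^0|$ when $N\le2n$. So the conclusion of \citet{GJL24} holds, even in absolute value, on the horizons covered by their verification theorem.

(c) For a band of constant width and CARA utility, the reversal occurs if and only if $\gamma(t)/\gamma(T)>\ee$.
\end{remark}

\subsection{Case of long horizons}

For $q<1$, the Bayesian exposure \eqref{bayes} tends to $0$ as $N\to\infty$. \citet{BG17} prove a related result for discrete priors. The robust investor behaves differently.

\begin{theorem}\label{thm:long}
Consider \eqref{Lambda} with $a>0$, and let $q\in[0,1)$. There is a continuous odd function $P$, depending only on $a$ and $q$, such that for each $n$,
\[
\lim_{N\to\infty}\hat p(n,\sqrt n\,z)=\frac{P(z)}{\sqrt n}\qquad\text{locally uniformly in }z .
\]
We have $|P|\le a$ and $P(z)\to a$ as $z\to\infty$. There is $z^*>0$ with $P\le0$ on $[0,z^*]$ and $P>0$ on $(z^*,\infty)$. For CARA utility, with $\nu=2[(1+a^2)\Phi(-a)-a\phi(a)]$,
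\begin{equation}\label{Pcara}
P(z)=\begin{cases}-\nu\,\big(\Phi(z)-\frac12\big)/\phi(z),&0\le z\le a,\\[3pt] a-(1+a^2-\nu)\,\Phi(-z)/\phi(z),&z\ge a.\end{cases}
\end{equation}
\end{theorem}

\begin{proof}
Let $G^{N'}$ and $G^N$ be solutions as in Theorem \ref{thm:pde}, with horizons $N'\le N$. By \eqref{defs}, the corresponding values of $\hat p$ and of $\hat\theta$ differ by at most $|G^N-G^{N'}|$. Also, $G^{N'}_b$ is bounded. Hence $F=G^N-G^{N'}$ solves $\mathcal LF+\omega F=0$ on $[n_0,N']\times\R$, where $\omega$ is bounded and $\mathcal L$ is the operator for horizon $N$. We have $F(\cdot,0)=0$, and $F(N',b)\ge0$ for $b\ge0$. The Feynman--Kac formula for \eqref{beta}, stopped at zero, gives $F\ge0$ for $b\ge0$.

Thus $G^N$ is nondecreasing in $N$ for $b\ge0$. Since
\begin{equation}\label{lip}
0\le(1-q)G^N_b\le(1-q)K\le1/n,
\end{equation}
$G^N(n,\cdot)$ converges locally uniformly to a Lipschitz function $G^\infty(n,\cdot)$. By \eqref{defs}, $\xi$ and $\hat p$ converge as well.

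The comparison with $N'=N$ gives uniqueness. For $\ell>0$, the function $\sqrt\ell\,G^N(\ell n,\sqrt\ell\,b)$ solves \eqref{G} with horizon $N/\ell$. Hence the limit of $\sqrt n\,\hat p(n,\sqrt n z)$ does not depend on $n$.

On the initial interval of $b\ge0$ where the limit of $\xi$ is at most $w$, the limit of $\hat p$ is $-G^\infty\le0$. Beyond that interval it equals
\[
b/n-(1-q)G^\infty-w=\lim_{N\to\infty}(1-q)g-w .
\]
This is nondecreasing in $b$ by \eqref{lip}. In Theorem \ref{thm:pde}(ii), let $N\to\infty$, then $b\to\infty$, then $n'\to\infty$. Since $(1-q)N/M\to1$, the last display tends to $\int_n^\infty w(s)s^{-1}\dd s-w(n)=a/\sqrt n$ as $b\to\infty$. Together with \eqref{signs}, this proves the general assertions.

Now let $q=0$ and $\eta(z)=\sgn(z)(|z|-a)^+$. Equation \eqref{G} is then linear. Its Feynman--Kac formula in logarithmic time gives
\[
\sqrt n\,G^\infty(n,\sqrt n z)=\int_0^\infty\ee^{-s/2}\,\E[\eta(O_s)]\,\dd s,\qquad \dd O=-\tfrac12O\,\dd s+\dd\bar W,\quad O_0=z .
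\]
Since $\nu=\int\eta^2\phi$, the function $F(z)=\phi(z)^{-1}\int_z^\infty(\eta^2-\nu)\phi$ is odd, of class $C^2$, and of linear growth. It satisfies $\frac12F''-\frac z2F'-\frac12F+\eta=0$. By It\^o's formula it equals the integral above. Evaluating $P=\eta-F$ gives \eqref{Pcara}.
\end{proof}

\subsection{No rule of level above one half is conservative}

One might try to restore conservatism with intervals that are skewed, shrink at another rate, or depend on the price path. The next theorem excludes all such repairs.

\begin{theorem}\label{thm:impossible}
Let $q\in[0,1)$, and let $\Gamma$ be any confidence rule of level at least $\alpha>1/2$. For every $\kappa\ge1$ there is $N_\kappa$ such that, for all $N\ge N_\kappa$, the optimal exposure satisfies
\[
p_n\sgn(Z_n)>\kappa\,\frac{1+|Z_n|}{\sqrt N}\ \ge\ (1-q)\,\kappa\,|p^0_n|
\]
on a subset of $[n_0,N]\times\Omega$ of positive measure. In particular, at every sufficiently long horizon the rule is not conservative.
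\end{theorem}

The proof uses the measure under which $B$ has half the worst-case drift. This measure is familiar from the computation of Hellinger integrals. By (S2), $\psi$ is bounded by half the expected integral of $(p\theta)^+$ under it. A level above $1/2$ will make $Z$ mean-reverting under it, so small exposures cannot produce a positive $\psi$.

We also use two facts from \citet[Section 2.1 and Theorem 3.1]{Kazamaki94}. Suppose that $\E^0_\tau\int_\tau^Nv^2\,\dd s\le C_0$ for all stopping times $\tau\le N$. Then
\begin{equation}\label{bmo}
\E^0\Big[\Big(\int_{n_0}^Nv^2\,\dd s\Big)^j\Big]\le j!\,C_0^j\quad(j=1,2,\dots),\qquad \E^0\big[(L^v_N)^{1+\delta}\big]\le C_1,
\end{equation}
where $\delta>0$ and $C_1$ depend only on $C_0$.

\begin{proof}[Proof of Theorem \ref{thm:impossible}]
The second inequality holds because $M\ge(1-q)N$ and $|B_n|\le\sqrt N|Z_n|$. Suppose that the first assertion fails. Then there is an unbounded set $\mathcal T$ of horizons for which the processes of Proposition \ref{prop:general} satisfy
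\begin{equation}\label{timid}
p_n\sgn(Z_n)\le\kappa(1+|Z_n|)/\sqrt N\quad\text{a.e.}
\end{equation}
Put $a=\Phi^{-1}(\alpha)>0$. The level condition implies
\begin{equation}\label{margin}
\underline u_n\le m_n-a/\sqrt n,\qquad\overline u_n\ge m_n+a/\sqrt n .
\end{equation}
In particular $|u^\circ_n|\le|m_n|=|Z_n|/\sqrt n$. Below, $C$ denotes constants that depend only on $\kappa,a,q$ and $Z_{n_0}$.

\emph{Step 1: pointwise bounds.} For $N\in\mathcal T$ we claim that, a.e.,
\begin{align}
p_n\theta_n&\le C(1+|Z_n|)\,|u^\circ_n|/\sqrt N,\label{ptheta}\\
\sqrt n\,u_n\sgn(Z_n)&\le\max\big\{|Z_n|-a,\ \kappa\sqrt{n/N}\,(1+|Z_n|)\big\}.\label{ubound}
\end{align}
We treat $Z_n>0$, as the other sign is symmetric. We use (S1) throughout.

If $\theta<0$, then $u=\overline u>0$. So $qp=u-(1-q)\theta>0$, and $p\theta<0$. Thus $p\theta>0$ requires $\theta>0$ and $p>0$. In that case $\underline u=u\ge(1-q)\theta>0$, so $u^\circ=\underline u$ and $\theta\le u^\circ/(1-q)$. With \eqref{timid}, this proves \eqref{ptheta}.

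For \eqref{ubound}, use $u=\underline u$ and \eqref{margin} when $\theta>0$. When $\theta\le0$, use $u\le qp$ and \eqref{timid}.

\emph{Step 2: mean reversion.} Write $\widetilde\E=\E^{u/2}$. Under $\Q^{u/2}$, the process $\widetilde W$ in \eqref{half} is a Brownian motion, and
\[
\dd Z_n=\Theta_n\frac{\dd n}n+\frac{\dd\widetilde W_n}{\sqrt n},\qquad \Theta_n=\tfrac12(\sqrt n\,u_n-Z_n).
\]
Let $N_1=N/(4\kappa^2)$. By \eqref{ubound},
\[
\Theta_n\sgn(Z_n)\le\begin{cases}\max\{-a/2,\ (1-|Z_n|)/4\},&n\le N_1,\\ \kappa(1+|Z_n|)/2,&N_1\le n\le N.\end{cases}
\]
Put $f(z)=\cosh(az/2)$ and $\lambda=\min\{a^2/8,1/4\}$. For $n\le N_1$ and $|Z_n|\ge1+2a$, the inequality $|\sinh|\ge\cosh-1$ gives
\[
\Theta f'(Z)+\tfrac12f''(Z)\le-\tfrac{a^2}4\big(f(Z)-1\big)+\tfrac{a^2}8f(Z).
\]
For $|Z_n|\le1+2a$ the left side is bounded above. So it is at most $C-\lambda f(Z)$ on $[n_0,N_1]$. It\^o's formula for $s^\lambda f(Z_s)$ and Fatou's lemma yield
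\[
\widetilde\E_n[f(Z_s)]\le C+(n/s)^\lambda f(Z_n),\qquad n\le s\le N_1 .
\]
On $[N_1,N]$ the drift of $1+Z_s^2$ is at most $C(1+Z_s^2)/s$, and $N/N_1$ is fixed. Since $1+z^2\le Cf(z)$, we conclude that
\begin{equation}\label{moment}
\widetilde\E_n[1+Z_s^2]\le C\big(1+(n/s)^\lambda f(Z_n)\big),\qquad n\le N_1,\quad n\le s\le N .
\end{equation}

\emph{Step 3: $\psi$ is bounded.} By (S2), $\psi^N+\frac12\int p\theta\,\dd s$ is a $\Q^{u/2}$-local martingale. Also, $0\le\psi^N\le C_N(1+\sup B^2)$, and this bound is integrable. Localization and \eqref{ptheta} give
\begin{equation}\label{key}
\psi^N_n\le\frac C{\sqrt N}\,\widetilde\E_n\int_n^N(1+|Z_s|)\,|u^\circ_s|\,\dd s .
\end{equation}
Using $|u^\circ_s|\le|Z_s|/\sqrt s$, \eqref{moment} and $\lambda\le1/4$, we obtain
\[
\psi^N_n\le C\big(1+(n/N)^\lambda f(Z_n)\big),\qquad n\le N_1 .
\]
Fix $n$ and let $N\to\infty$ in $\mathcal T$. Since $\psi^N_n$ is nondecreasing in $N$, we get $\psi^N_n\le C$ a.s.\ for every horizon $N\ge n$. By continuity of paths, $0\le\psi^N\le C$ on all of $[n_0,N]$, for every $N$.

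\emph{Step 4: late opportunities vanish.} By \eqref{S2b}, the $\Q^0$-drift of the bounded process $\ee^{-2\psi^N}$ is
\[
\ee^{-2\psi^N}\big(\theta^2+(2-q)G^2\big)\ \ge\ \ee^{-2C}(\theta^2+G^2)\ \ge\ \tfrac12\ee^{-2C}u^2 .
\]
Hence $\E^0_\tau\int_\tau^Nu^2\,\dd s\le C$ for all $N$ and all stopping times $\tau\le N$. Since $|u^\circ|\le|u|$, the bounds \eqref{bmo} apply to $v=u^\circ$ and to $v=u/2$, uniformly in $N$.

Fix $\varepsilon\in(0,1)$ and put $A_N=\int_{\varepsilon N}^N(u^\circ)^2\,\dd s$ for large $N$. The process $u^\circ$ does not depend on $N$, and $\int_{n_0}^\infty\E^0[(u^\circ_s)^2]\,\dd s\le C$. So $\E^0[A_N]\to0$. By the first bound in \eqref{bmo}, $\E^0[A_N^j]\to0$ for every $j$. By the second bound and H\"older's inequality, $\widetilde\E[A_N]\to0$.

\emph{Step 5: contradiction.} Take $n=n_0$ in \eqref{key} and split the integral at $\varepsilon N$. By \eqref{moment} and the Cauchy--Schwarz inequality, for large $N\in\mathcal T$,
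\[
\psi^N_{n_0}\le\frac C{\sqrt N}\int_{n_0}^{\varepsilon N}\frac{\dd s}{\sqrt s}+\frac C{\sqrt N}\sqrt{N\,\widetilde\E[A_N]}\ \le\ C\sqrt\varepsilon+C\sqrt{\widetilde\E[A_N]} .
\]
As $\varepsilon$ is arbitrary, $\psi^N_{n_0}\to0$ along $\mathcal T$. But $\psi^N_{n_0}$ is positive and nondecreasing in $N$ by Proposition \ref{prop:general}. This contradiction proves the first assertion. The last one follows by taking $\kappa=1/(1-q)$.
\end{proof}

\begin{proposition}\label{prop:sharp}
There is a rule of level at least $1/2$ that is conservative at every horizon for every $q\in[0,1]$. For $q=1$ and each $\alpha<1$, there is a rule of level at least $\alpha$ that is conservative at every horizon.
\end{proposition}

\begin{proof}
The second claim follows from Corollary \ref{cor:threshold}. For the first, start from the centered rule with $w(n)=1/n$. Here $I(n)=1/n-1/N<w(n)$, so $\Delta<0$ for all $n<N$. This rule is conservative by Theorem \ref{thm:threshold}.

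Now move the upper endpoint out to $m_n+\ell(n)$ when $m_n\ge0$, and the lower endpoint out to $m_n-\ell(n)$ when $m_n<0$. Since $\Phi(-1/\sqrt n)<1/2$, we can choose a continuous $\ell\ge w$ with $\Phi(\sqrt n\,\ell(n))-\Phi(-1/\sqrt n)\ge1/2$. By \eqref{signs} and oddness, $\theta>0$ only if $m>0$, and $\theta<0$ only if $m<0$. So (S1)--(S3) still hold for the enlarged rule, and the optimal exposure is unchanged.
\end{proof}

\section{Numerical analysis}\label{sec:num}

We use the calibration of \citet{GJL24}, namely $\sigma=0.213$ and $\sigma_0^2=0.00908$. Then $n_0\approx5.0$ years. Let $\rho_*$ be the right side of \eqref{threshold}. At time $0$, the reversal occurs for large estimates exactly when $T>(\rho_*^2-1)n_0$. The following values hold at every confidence level.
\begin{center}
\begin{tabular}{lccccc}
\hline
Relative risk aversion $R$&2&3&5&10&CARA\\
\hline
Critical shrinkage $\rho_*$&2.414&2.225&2.118&2.054&2\\
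Critical horizon in years&24.1&19.7&17.4&16.1&15.0\\
\hline
\end{tabular}
\end{center}
These horizons are usual in retirement saving.

In the long-horizon limit, the reversal does not require an extreme estimate. For CARA utility and $a=1.96$, formula \eqref{Pcara} gives $\nu\approx0.0130$ and $z^*\approx2.10$. The robust investor therefore ends up holding more than the Bayesian investor once the standardized estimate $Z$ exceeds about $2.10$. This is only slightly above the value $1.96$ at which her interval first excludes $r$. The calibrated initial value, $Z\approx1.64$, lies below both.

\section{Conclusions}\label{sec:concl}

With one risky asset and a Gaussian prior, a posterior confidence set reduces both the myopic demand and the hedge that offsets it. For the usual symmetric interval and CARA or CRRA utility with $R>1$, the second effect wins at large estimates exactly when \eqref{threshold} fails. For the same utilities, every fixed rule of locally bounded length and level at least $\alpha>1/2$ produces a reversal at long horizons. Theorem \ref{thm:impossible} gives no lower bound on the probability of that reversal. We have not treated such bounds, other priors or other utilities.

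\end{document}
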